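\documentclass{article}

\usepackage[a4paper, left=30mm, right=20mm, top=20mm, bottom=20mm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\EU}{\mathrm{EU}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\ua}{\underline{a}}
\newcommand{\usigma}{\underline{\sigma}}
\newcommand{\upi}{\underline{\pi}}
\newcommand{\urho}{\underline{\rho}}

\title{Extended Equilibria by Equal Redistribution \\
\large A short existence proof \\ for non-cooperative games with uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of Konczer's theorem that every finite game with uncertainty has an ``Extended Equilibrium''. The original proof applies Brouwer's theorem to a version of Nash's map. We apply it to a different map. Each action and each state gives up as much probability as its score falls short of the best score, or all of its probability if that is less, and the proceeds are shared equally. At a fixed point all options give up the same amount, and a best option gives up nothing. Hence only best options carry probability, which is the equilibrium condition. Brouwer's theorem is the only result assumed.
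\end{abstract}

\section{Introduction}

In this paper the existence theorem for extended equilibria \cite[Theorem 4.1]{Konczer} will be proved in full generality by means of a simpler auxiliary map.

Games with uncertainty were introduced by Konczer \cite{Konczer}. Utilities in such a game depend on a parameter for which no prior is given. An extended equilibrium assigns each player a mixed strategy and a prior. The strategy maximizes her expected utility, while the prior maximizes her expected regret. The concept is close to the minimax-regret equilibrium of Hyafil and Boutilier \cite{HB}. (For a recent variant with asymmetric information, see \cite{AH}; for worst-case payoffs in place of regret, see \cite{GV}.)

Konczer's proof follows Nash \cite{Nash}. It adds weight to the options that beat the average and then renormalizes. Most of the work lies in showing that the fixed points are equilibria. We keep the plan of applying Brouwer's theorem to strategies and priors together, but choose a map for which that step is immediate. Section~\ref{sec:existence} contains the proof, and Section~\ref{sec:relation} compares it with the other available arguments.

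\section{An illustrating story}

The idea can be told without formulas. Nothing later depends on this section.

\begin{example}[The farmers and the treasury]
After the harvest, a village fines each farmer one coin for every sack by which his harvest falls short of the best one. A farmer who cannot pay in full hands over his whole purse. The fines are then divided equally among all the farmers.

One year, every purse ends up exactly as it was. The best farmer paid nothing, so he received nothing. Since the shares are equal, the treasury must have been empty. Thus every farmer had either a best harvest or an empty purse.
\end{example}

Below, the farmers will be actions or states, the purses will be probabilities, and the harvests will be expected utilities or expected regrets.

\section{Definitions and notation}

The model and the equilibrium concept are those of \cite{Konczer}.

\subsection{Games with uncertainty}

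\begin{definition}[Game with uncertainty]
A finite game with uncertainty consists of players $1,\dots,N$, nonempty finite action sets $\mathcal{A}_1,\dots,\mathcal{A}_N$, a nonempty finite set of states $\Theta$, and utility functions $U_i:\mathcal{A}_1\times\dots\times\mathcal{A}_N\times\Theta\to\mathbb{R}$.
\end{definition}

We write $\Delta(X)$ for the simplex of probability distributions on a finite set $X$. An action profile is denoted by $\ua=(a_i,a_{-i})$, where $a_{-i}$ lists the actions of the players other than $i$.

\begin{definition}[Complete strategy profile]
A complete strategy profile $\urho=(\usigma;\upi)$ consists of a mixed strategy $\sigma_i\in\Delta(\mathcal{A}_i)$ and a prior $\pi_i\in\Delta(\Theta)$ for each player. These profiles form the set
\[
\mathcal{R}=\Delta(\mathcal{A}_1)\times\dots\times\Delta(\mathcal{A}_N)\times\Delta(\Theta)^N .
\]
The probability of an action profile is $\Pi(\ua|\usigma)=\prod_j\sigma_j(a_j)$.
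\end{definition}

\subsection{Regret and expected quantities}

\begin{definition}[Utilities and regrets]
The effective utility of an action $c\in\mathcal{A}_i$ in state $\theta$, and the personal regret of player $i$, are
\[
u_i(c;\theta|\usigma)=\sum_{a_{-i}}U_i(c,a_{-i};\theta)\prod_{j\ne i}\sigma_j(a_j),
\qquad
R_i(\ua;\theta|\usigma)=\max_{c\in\mathcal{A}_i}u_i(c;\theta|\usigma)-U_i(\ua;\theta).
\]
Her expected utilities and expected regrets are
\begin{align*}
\EU_i(c|\urho)&=\sum_{\theta}u_i(c;\theta|\usigma)\,\pi_i(\theta),
&
\EU_i(\urho)&=\sum_{\ua,\theta}U_i(\ua;\theta)\,\Pi(\ua|\usigma)\,\pi_i(\theta),
\\
\ER_i(\theta|\urho)&=\sum_{\ua}R_i(\ua;\theta|\usigma)\,\Pi(\ua|\usigma),
&
\ER_i(\urho)&=\sum_{\ua,\theta}R_i(\ua;\theta|\usigma)\,\Pi(\ua|\usigma)\,\pi_i(\theta).
\end{align*}
\end{definition}

All of these are continuous in $\urho$, being built from its coordinates by finite sums, products and maxima. Grouping the terms of $\EU_i(\urho)$ by $a_i$, and those of $\ER_i(\urho)$ by $\theta$, gives
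\begin{equation}
\label{eq:averages}
\EU_i(\urho)=\sum_{c}\sigma_i(c)\,\EU_i(c|\urho),
\qquad
\ER_i(\urho)=\sum_{\theta}\pi_i(\theta)\,\ER_i(\theta|\urho).
\end{equation}

\subsection{Extended Equilibrium}

\begin{definition}[Extended Equilibrium]
A profile $\urho\in\mathcal{R}$ is an extended equilibrium if, for every player $i$,
\begin{align}
\EU_i(\urho)&\ge\EU_i(c|\urho) \quad\text{for all } c\in\mathcal{A}_i, \label{eq:EU}\\
\ER_i(\urho)&\ge\ER_i(\theta|\urho) \quad\text{for all } \theta\in\Theta. \label{eq:ER}
\end{align}
\end{definition}

\section{Existence of the Extended Equilibrium}
\label{sec:existence}

\begin{theorem}[Existence; Konczer \cite{Konczer}]
\label{thm:existence}
Every finite game with uncertainty has an extended equilibrium.
\end{theorem}

As in \cite{Konczer}, the one outside ingredient is Brouwer's theorem \cite{Brouwer}: \emph{a continuous map from a nonempty compact convex subset of a Euclidean space to itself has a fixed point.}

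\begin{definition}[Auxiliary map $T$]
Each of the $2N$ components of a profile $\urho$ is a distribution $p$ on a finite set $X$ of options. We give these options scores $f$ as follows:
\[
(X,p,f)=\bigl(\mathcal{A}_i,\ \sigma_i,\ \EU_i(\cdot|\urho)\bigr)
\qquad\text{or}\qquad
(X,p,f)=\bigl(\Theta,\ \pi_i,\ \ER_i(\cdot|\urho)\bigr).
\]
Define the fine $t(x)$ and the new weight $p'(x)$ of each $x\in X$ by
\begin{equation}
\label{eq:map}
\boxed{\;
t(x)=\min\bigl\{\,p(x),\ \max f-f(x)\,\bigr\},
\qquad
p'(x)=p(x)-t(x)+\frac{1}{|X|}\sum_{y\in X}t(y).
\;}
\end{equation}
Let $T(\urho)$ be the result of replacing every component $p$ by $p'$, simultaneously.
\end{definition}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Since $0\le t\le p$, we have $p'\ge0$, and $\sum_x p'(x)=\sum_x p(x)=1$. The scores are continuous in $\urho$, so $T$ is a continuous map from the product of simplices $\mathcal{R}$ to itself. By Brouwer's theorem it has a fixed point.

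Take any component of this fixed point. By \eqref{eq:map}, $p'=p$ says that $t$ is constant on $X$. But $t$ vanishes at a maximizer of $f$, so it vanishes everywhere. Hence $f(x)=\max f$ whenever $p(x)>0$, and so $\sum_x p(x)f(x)=\max f$. By \eqref{eq:averages}, this is \eqref{eq:EU} when $p=\sigma_i$ and \eqref{eq:ER} when $p=\pi_i$.
\end{proof}

\begin{remark}[The converse]
In an extended equilibrium every component satisfies $\sum_x p(x)(\max f-f(x))\le0$. The terms are nonnegative, so each vanishes, and $t=0$. The fixed points of $T$ are therefore exactly the extended equilibria, as they are for Konczer's map \cite[Theorem 4.2]{Konczer}.
\end{remark}

\section{No emergent convictions}

For completeness we include the second result of \cite{Konczer}. It is independent of the existence proof, and the argument below is a condensed form of Konczer's.

\begin{theorem}[No Fictional Faith; Konczer \cite{Konczer}]
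Let $\urho$ be an extended equilibrium in which $\pi_i$ is concentrated on one state $\eta$. Then every action in the support of $\sigma_i$ maximizes $u_i(\cdot\,;\theta|\usigma)$ in every state $\theta$. Moreover, the profile remains an extended equilibrium when $\pi_i$ is replaced by any other prior.
\end{theorem}

\begin{proof}
By the definitions,
\[
\ER_i(\theta|\urho)=\max_c u_i(c;\theta|\usigma)-\sum_c\sigma_i(c)\,u_i(c;\theta|\usigma)\ge0,
\]
and this quantity does not depend on the priors. Conditions \eqref{eq:ER} and \eqref{eq:EU} give $\ER_i(\theta|\urho)\le\ER_i(\eta|\urho)\le0$. So all these regrets vanish, which is the first claim. An action that is optimal in every state is optimal under every prior. Thus \eqref{eq:EU} survives the replacement, while \eqref{eq:ER} reads $0\ge0$. The conditions for the other players do not involve $\pi_i$.
\end{proof}

\section{Relation to other proofs}
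\label{sec:relation}

\paragraph{Nash's map:}
The closest earlier argument is that of \cite{Nash,Konczer}. Its map is also the one used in the recent formalization \cite{LL} of Nash's theorem, which is the case $|\Theta|=1$ of Theorem~\ref{thm:existence}. In our notation the map is
\[
p(x)\mapsto\frac{p(x)+\varphi(x)}{1+\sum_y\varphi(y)},
\qquad
\varphi(x)=\max\Bigl\{0,\ f(x)-\sum_y p(y)f(y)\Bigr\}.
\]
Konczer analyses its fixed points by two arguments by contradiction, one for strategies and one for priors. These could be merged, but one step would remain. The fixed-point equation $\varphi(x)=p(x)\sum_y\varphi(y)$ says nothing about the total gain when $p(x)=0$. One must therefore prove, by averaging over the support, that some option has both positive probability and zero gain, and then cancel its probability.

Equal sharing removes this step, together with the renormalization. The share that an option receives does not depend on its own probability as a factor, so any maximizer of $f$ will serve, whether or not it is played. Indeed, at every profile and for every maximizer $x^*$,
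\[
p'(x^*)-p(x^*)=\frac{1}{|X|}\sum_y t(y).
\]
A single coordinate of $T(\urho)-\urho$ thus displays the total violation of the equilibrium condition in its component.

\paragraph{Best-response correspondences:}
Hyafil and Boutilier \cite{HB} sketch an existence proof for minimax-regret equilibria by Kakutani's theorem. In the present model this route gives the strategies, and the minimax theorem then supplies the priors. One can also apply Kakutani's theorem to strategies and priors jointly. Either way, one checks that a correspondence has convex values and a closed graph, and relies on the extension of Brouwer's theorem to correspondences.

\paragraph{Projections and penalized best responses:}
Conditions \eqref{eq:EU} and \eqref{eq:ER} form a variational inequality on $\mathcal{R}$, so existence also follows from the theorem of Hartman and Stampacchia \cite{HS}. The usual short proof of that theorem would apply Brouwer's theorem to the map sending $p$ to the point of $\Delta(X)$ nearest to $p+f$. For Nash equilibria this map appears in \cite{GPS}, and a related penalized best response in \cite{Geanakoplos}. Such maps are defined by optimization problems. One needs uniqueness of the solution, its continuity, and a first-order condition at the fixed point. The explicit formula \eqref{eq:map} needs none of these.

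\paragraph{Auxiliary players:}
For worst-case payoffs, Gopalkrishnan and Varma \cite{GV} give each player an opponent who chooses the state, and then invoke Nash's theorem. A reduction of this kind leaves the construction and analysis of a fixed-point map inside the cited theorem. The present proof does not assume Nash's theorem.

\paragraph{Origin of the ingredients:}
Writing ``$a,b\ge0$ and $ab=0$'' as $\min\{a,b\}=0$ is standard in complementarity theory \cite{FP}. Rules under which poorly performing strategies are abandoned more often are familiar in evolutionary game theory \cite{Sandholm}. The contribution here is to pair this minimum with equal redistribution. We know of no earlier use of the map \eqref{eq:map} in an existence proof.

\section{Conclusion}

The existence of extended equilibria follows from Brouwer's theorem and one observation: if all fines are equal and one of them is zero, then all are zero. Strategies and priors are handled by the same formula, and the fixed-point argument uses no property of the scores other than continuity.

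\end{document}
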